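\documentclass[reqno,letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\e{\epsilon}
\def\1{\mathbf 1}
\def\cN{\mathcal N}
\newcommand{\mx}[1]{\mathbf{#1}}

\begin{document}

\title[The limits of almost sure convergence]{Random matrices with large correlated blocks, and the limits of almost sure convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider real symmetric $N\times N$ random matrices whose $\sqrt N$-scaled entries have uniformly integrable squares and split into mutually independent blocks of size at most $d_N$, with $d_N$ nondecreasing. Kemp and Zimmermann showed that the empirical spectral distribution approaches its mean in probability if $d_N=o(\log N)$, and they expected almost sure convergence. Polaczyk extended convergence in probability to $d_N=o(N^2)$. We prove that almost sure convergence holds for all such ensembles if and only if $d_N=O(N/\log N)$. Beyond this size, we construct ensembles with identically distributed, uncorrelated entries that satisfy the semicircle law in probability and violate it almost surely. For the minors of one infinite array of identically distributed entries with mean $0$ and variance $1$, the exact threshold is $d_N=O(N)$. When $d_N=N^\alpha$ with $1<\alpha<2$, an entry law guarantees almost sure convergence for all such arrays exactly when it has an $L^2\log L$ moment. The proofs rest on a two-sided estimate for the worst-case probability of a macroscopic deviation.
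\end{abstract}

\maketitle

\section{Introduction}

Wigner's semicircle law is a strong law of large numbers: for symmetric matrices with i.i.d.\ entries of finite variance, the histogram of the rescaled eigenvalues converges with probability one. This paper determines how much block dependence among the entries such a strong law can tolerate.

An {\em ensemble} is a sequence of real symmetric $N\times N$ random matrices $X_N$ on one probability space. We call the variables $\xi^N_{xy}=\sqrt N[X_N]_{xy}$, $x\le y$, its {\em entries}. Almost sure statements depend on how the matrices of different sizes are related, and two conventions are in common use:
\begin{itemize}
\item {\em general ensembles}, where nothing is assumed about the joint law of $X_1,X_2,\ldots$; and
\item {\em nested ensembles}, where $\xi^N_{xy}$ does not depend on $N$, so that the matrices $\sqrt NX_N$ are the corners of one infinite array.
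\end{itemize}
We say that $X_N$ has {\em block size} $d_N\in[1,\infty)$ if $\{(x,y)\colon x\le y\le N\}$ has a partition into sets of at most $d_N$ elements for which the corresponding vectors of entries are mutually independent. A law on $\R$ is {\em standard} if it has mean $0$ and variance $1$.

If $\lambda_1^N,\ldots,\lambda_N^N$ are the eigenvalues of $X_N$, its {\em empirical spectral distribution (ESD)} is $\mu_N=\frac1N\sum_i\delta_{\lambda_i^N}$. We write $L$ for the L\'evy distance, put
\[ D_N=L(\mu_N,\E\mu_N), \]
and say that the ensemble obeys the {\em strong law} if $D_N\to0$ a.s. In all the classes below the measures $\E\mu_N$ are tight. The strong law therefore means that, a.s., $\int f\,d\mu_N-\E\int f\,d\mu_N\to0$ for all $f\in C_b(\R)$. The semicircle law on $[-2,2]$ is denoted by $\sigma$.

Kemp and Zimmermann \cite{KZ} proved that $D_N\to0$ in probability if the squared entries are uniformly integrable and $d_N=o(\log N)$. Their tool was a log-Sobolev inequality for Gaussian convolutions, which has since been made dimension free \cite{CCN}. In \cite[Remark 1.3(2)]{KZ} they expect the convergence to be almost sure, and point out that a dimension-free inequality would not give this. The published version \cite{KZ20} obtains the strong law for bounded entries, and for Gaussian entries with $d_N=o(N^2/\log N)$. Polaczyk \cite{Po} showed that convergence in probability persists for $d_N=o(N^2)$, and that this is optimal. Strong laws under a second moment assumption are known for special patterns, such as the nested Toeplitz and Hankel ensembles of Bryc, Dembo and Jiang \cite{BDJ}, which have block size $N$.

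Our first theorem confirms the expectation of \cite{KZ} and finds the exact point at which it stops being true. This point lies far below the threshold for convergence in probability.

\begin{theorem}\label{t.main}
Let $d_N\ge1$ be nondecreasing.
\begin{itemize}
\item[(1)] If $d_N=O(N/\log N)$, then every ensemble with block size $d_N$ and uniformly integrable squared entries obeys the strong law.
\item[(2)] Otherwise, there are a symmetric standard law $\nu$ and an ensemble with block size $d_N$, whose entries are uncorrelated and all have law $\nu$, such that
\[ L(\mu_N,\sigma)\to_{\P}0,\qquad\text{but}\qquad\limsup_{N\to\infty}D_N>0\quad\text{a.s.} \]
\end{itemize}
\end{theorem}

The matrices in (2) are independent of each other. Nesting them does not remove the obstruction, but it changes the threshold, and makes it sensitive to whether the entries are identically distributed.

\begin{theorem}\label{t.table}
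Let $d_N\ge1$ be nondecreasing. In each of the six classes below, all ensembles with block size $d_N$ obey the strong law if and only if $d_N$ has the indicated order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
entries & general & nested\\ \hline
uniformly integrable squares & $O(N/\log N)$ & $O(N/\log\log N)$\\
a common standard law (arbitrary) & $O(N/\log N)$ & $O(N)$\\
uniformly bounded & $o(N^2/\log N)$ & $o(N^2/\log\log N)$
\end{tabular}
\end{center}
In the two cases involving $\log\log N$, we also assume that $d_N/N$ and $d_N/N^2$ are eventually monotone.
\end{theorem}

Thus the Toeplitz and Hankel ensembles have the largest order of block size at which finite variance alone forces a strong law for nested ensembles. Larger blocks require more moments, and the requirement can be stated exactly.

\begin{theorem}\label{t.moments}
Let $\xi$ have a standard law $\nu$, and consider the ensembles with block size $N^\alpha$ whose entries all have law $\nu$.
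\begin{itemize}
\item[(1)] For $1\le\alpha<2$, all of them obey the strong law if and only if $\E|\xi|^{2+2/(2-\alpha)}<\infty$.
\item[(2)] For $1<\alpha<2$, all the nested ones obey the strong law if and only if $\E[\xi^2\log(1+|\xi|)]<\infty$.
\end{itemize}
\end{theorem}

For general ensembles, the number of moments needed therefore jumps from two to four at $\alpha=1$. Behind these results is a criterion, in the spirit of the Baum--Katz theorem \cite{BK}, which covers every standard law and every nondecreasing block size. For a nonincreasing function $T\colon(0,\infty)\to[0,1]$ and $u>0$, let
\[ \pi(T,u)=\max_{j=1,2,\ldots}\Big(\tfrac12T(u/j)\Big)^j. \]
For $\xi$ with standard law $\nu$, define
\begin{equation}\label{e.pi}
T_N(s)=\E\big[\xi^2\wedge N;\ \xi^2\wedge N\ge s\big],\qquad \pi_{N,d}(\e)=\pi(T_N,\e N^2/d).
\end{equation}

\begin{theorem}\label{t.criterion}
Let $\nu$ be a standard law, let $d_N\ge1$ be nondecreasing, and consider the ensembles with block size $d_N$ whose entries all have law $\nu$.
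\begin{itemize}
\item[(1)] All of them obey the strong law if and only if $\sum_N\pi_{N,d_N}(\e)<\infty$ for every $\e\in(0,1]$.
\item[(2)] All the nested ones obey the strong law if and only if the same sums, restricted to $N\in\{1,2,4,8,\ldots\}$, are finite.
\end{itemize}
In either case, if one of the sums diverges, there is an ensemble in the class with $\limsup D_N>0$ a.s. If moreover $d_N=o(N^2/\log N)$, it can be chosen so that $L(\mu_N,\sigma)\to_\P0$ and, when $\nu$ is symmetric, so that its entries are uncorrelated.
\end{theorem}

The criterion comes from the following estimate for a single matrix, which identifies $\pi_{N,d}$ as the worst-case probability of a deviation.

\begin{theorem}\label{t.deviation}
Let $\nu$ be a standard law. Let $p_{N,d}(\e)$ be the supremum of $\P(D_N>\e)$ over all $X_N$ with block size $d$ and entries of law $\nu$. For each $\e\in(0,1]$ there are $\e'>0$, $C$ and $N_0$, depending only on $\nu$ and $\e$, such that for all $N\ge N_0$ and all $d\ge1$,
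\[ p_{N,d}(\e)\le C\pi_{N,d}(\e')\qquad\text{and}\qquad \pi_{N,d}(\e)\le Cp_{N,d}(\e'). \]
\end{theorem}

The lower bound is the main point, and it explains \eqref{e.pi}. We attach a random switch to each block, and allow entries with $\xi^2\ge s$ only in blocks that are switched on. If a block is on with probability about $T_N(s)/s$, the marginals can be kept equal to $\nu$, while the entries of an active block have truncated variance about $s$. For $s=\e N^2/(jd)$, a suitably spread set of $j$ active blocks pushes a positive fraction of the eigenvalues out of $[-4,4]$. There are roughly $s^j$ such sets, so the total probability is roughly $T_N(s)^j$. All scales of the tail of $\nu$ contribute at once, and this produces the logarithm in Theorem \ref{t.moments}(2).

\begin{remark}
\begin{itemize}
\item[(1)] For bounded entries, the upper bound is known. It is the convexity argument of Guionnet and Zeitouni \cite{GZ}, applied to blocks as in \cite{GL,Po}. In particular, we do not claim the sufficiency of $o(N^2/\log N)$ in Theorem \ref{t.table} as new. The splitting of large entries into a part of low rank and a part of small Hilbert--Schmidt norm is also standard; see \cite{BS,BC}. For independent entries with stretched exponential tails, Bordenave and Caputo \cite{BC} showed that large deviations of the ESD are caused by sparse sets of large entries.
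\item[(2)] Our thresholds concern the worst partition and the worst dependence inside blocks. Particular shapes can do better: if every block lies in one row, the rank and martingale argument (cf.\ \cite{GL}) needs no moments.
\item[(3)] The bounds in Theorem \ref{t.deviation} match up to a change of $\e$. We do not determine the best dependence of $\e'$ on $\e$.
\end{itemize}
\end{remark}

In Section \ref{s.strong} we deduce all five theorems from two propositions, an upper bound and a construction. These are proved in Section \ref{s.deviation}.

\section{Strong Laws for Matrices with Independent Blocks}\label{s.strong}

\subsection{An Upper Bound and a Construction}

We write $\|A\|$ for the Hilbert--Schmidt norm of a matrix $A$, and $\cN(A,t)$ for the number of its singular values that exceed $t$. We use the following standard facts \cite[Appendix A]{BS}. For symmetric $N\times N$ matrices $A,B$ with ESDs $\mu_A,\mu_B$,
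\begin{equation}\label{e.levy}
L(\mu_A,\mu_B)\le\tfrac1N\operatorname{rank}(A-B),\qquad L(\mu_A,\mu_B)^3\le\tfrac1N\|A-B\|^2.
\end{equation}
For arbitrary matrices, $\cN(A,t)$ does not increase on passing to a submatrix, and
\begin{equation}\label{e.fan}
\cN(A+B,a+b)\le\cN(A,a)+\cN(B,b),\qquad \cN(A,t)\le\|A\|^2/t^2.
\end{equation}
By a {\em Wigner ensemble} we mean one whose entries, for each $N$, are independent with standard laws, the family of all squared entries being uniformly integrable. Its ESD converges to $\sigma$ in probability \cite[Theorem 2.9]{BS}.

Throughout, $m=N^2/d$ and $m_N=N^2/d_N$. The quantity $\pi(T,u)$ is nondecreasing in $T$ and nonincreasing in $u$, and $T_N$ is nondecreasing in $N$. Taking $j=\lceil4u\rceil$ shows that
\begin{equation}\label{e.floor}
T(1/4)\ge1/2\quad\Longrightarrow\quad\pi(T,u)\ge4^{-\lceil4u\rceil}\ge\tfrac14e^{-6u}.
\end{equation}
For a standard law, $T_N(1/4)\ge\E(\xi^2\wedge N)-1/4\ge1/2$ when $N$ is large.

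\begin{proposition}\label{p.upper}
For $\e\in(0,1]$ and $K\ge1$ there are $\e'\in(0,1]$ and $C$ with the following property. Let $N\ge K$, and let $X_N$ have block size $d$. Let $T\colon(0,\infty)\to[0,1]$ be nonincreasing, with $T(1/4)\ge1/2$ and $T(K)\le10^{-8}\e^6$. Suppose that the variables $V_{xy}=(\xi_{xy}^N)^2\wedge N$ satisfy $\E[V_{xy};V_{xy}\ge s]\le T(s)$ for all $x,y$ and $s>0$. Then
\[ \P(D_N>\e)\le C\pi(T,\e'm). \]
\end{proposition}

Our examples are obtained by altering a Wigner matrix on a small square. An {\em $(N,d,\eta)$-patch} with law $\nu$ is a pair $(\Xi,Z)$ of $n\times n$ random matrices, not required to be symmetric, where $1\le n\le N/4$ and
\begin{itemize}
\item the entries of $Z$ are i.i.d.\ with law $\nu$;
\item the entries of $\Xi$ have law $\nu$ and split into independent blocks of size at most $d$;
\item $\E\|\Xi-Z\|^2\le\eta N^2/16$.
\end{itemize}
The patch {\em fires} if $\cN(\Xi,4\sqrt N)\ge\eta N$.

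\begin{proposition}\label{p.lower}
Let $\e\in(0,1]$, and let $\nu$ be a standard law.
\begin{itemize}
\item[(a)] There are $\eta,c\in(0,1)$ and $s_0\ge1$, depending only on $\e$, with the following property. Let $N,d\ge1$, and let $j\ge1$ be an integer such that $s=\e m/j$ satisfies $s\ge s_0$ and $T_N(s)>0$. Then some $(N,d,\eta)$-patch with law $\nu$ fires with probability at least $c\,(T_N(s)/2)^j$. It satisfies $\P(\Xi_{xy}\ne Z_{xy})\le4/s$ for all $x,y$, and if $\nu$ is symmetric, the entries of $\Xi$ are uncorrelated.
\item[(b)] There are $\eta,c\in(0,1)$ and $N_0$, depending only on $\e$ and $\nu$, such that for all $N\ge N_0$ and $d\ge1$, some $(N,d,\eta)$-patch with law $\nu$ fires with probability at least $ce^{-\e m}$.
\end{itemize}
\end{proposition}

The next lemma turns firing into a deviation of the ESD.

\begin{lemma}\label{l.fire}
Let $W_N$ be a Wigner ensemble and $\eta\in(0,1)$. For all sufficiently large $N$, depending only on $\eta$ and the laws of the $W_N$, the following holds. If $\frac1N\E\|X_N-W_N\|^2\le\eta/4$, then $D_N\ge\eta/4$ on the event $\{\cN(X_N,4)\ge\eta N\}$.
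\end{lemma}

\begin{proof}
By \eqref{e.fan} and the semicircle law, for large $N$,
\[ \E\mu_N(\{|t|>7/2\})\le\tfrac1N\E\cN(W_N,5/2)+\tfrac1N\E\|X_N-W_N\|^2\le\eta/2. \]
If $D_N<h<\eta/4$, the definition of the L\'evy distance gives
$\mu_N(\{|t|>4\})\le\E\mu_N(\{|t|>7/2\})+2h<\eta$.
\end{proof}

For nested ensembles we also need the usual reduction to geometric subsequences.

\begin{lemma}\label{l.nested}
A nested ensemble obeys the strong law if, for every $\e\in(0,1]$,
\[ \sum_k\ \max_{2^{k-1}<N\le2^k}\P(D_N>\e)<\infty. \]
\end{lemma}

\begin{proof}
Fix an integer $M\ge1$, and let $\mathcal S=\{i2^k\colon M\le i\le2M,\ k\ge0\}$. Each interval $(2^{k-1},2^k]$ contains at most $M+1$ points of $\mathcal S$. By Borel--Cantelli, $D_N\to0$ a.s.\ along $\mathcal S$.

Given $N\ge M$, choose $N'\in\mathcal S$ with $N\le N'\le(1+1/M)N$. Then $X_N$ is a principal submatrix of $aX_{N'}$, where $a=\sqrt{N'/N}\in[1,\sqrt2]$. By interlacing, the distribution functions of the ESDs of these two matrices differ by at most $1/M$, and hence so do their expectations. Dilation by $a$ multiplies L\'evy distances by at most $a$. Thus $D_N\le2/M+\sqrt2D_{N'}$, and $\limsup D_N\le2/M$ a.s. Now let $M\to\infty$.
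\end{proof}

\subsection{The Proofs of Theorems \ref{t.deviation} and \ref{t.criterion}}

\begin{proof}[Proof of Theorem \ref{t.deviation}]
Choose $K\ge1$ with $\E[\xi^2;\xi^2\ge K]\le10^{-8}\e^6$. The first inequality is then Proposition \ref{p.upper} with $T=T_N$.

For the second, let $j$ attain the maximum defining $\pi_{N,d}(\e)$, and put $s=\e m/j$. If $s\ge s_0$, apply Proposition \ref{p.lower}(a). Otherwise $\pi_{N,d}(\e)\le2^{-j}\le e^{-\e m/(2s_0)}$, and we apply part (b) with $\e/(2s_0)$ in place of $\e$. We obtain constants $\eta_1,\eta_2,c>0$ such that, for large $N$ and all $d$,
\begin{equation}\label{e.patch}
\text{some $(N,d,\eta)$-patch with $\eta\in\{\eta_1,\eta_2\}$ fires with probability}\ \ge c\,\pi_{N,d}(\e).
\end{equation}

To {\em insert} the patch, choose disjoint sets $I,I'$ of $n$ integers in $(N/2,N]$. Place $\Xi$ on $I\times I'$ and its transpose on $I'\times I$. Fill the other positions symmetrically with independent variables of law $\nu$, and call the result $\sqrt NX_N$. The same procedure with $Z$ in place of $\Xi$ gives a Wigner matrix $W_N$, and
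\[ \tfrac1N\E\|X_N-W_N\|^2=\tfrac2{N^2}\E\|\Xi-Z\|^2\le\eta/8. \]
If the patch fires, then $\cN(X_N,4)\ge\eta N$, and $D_N\ge\eta/4$ by Lemma \ref{l.fire}. This proves the second inequality for any $\e'<\min(\eta_1,\eta_2)/4$. Both inequalities remain true when $\e'$ is decreased.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.criterion}]
Sufficiency in (1) follows from Theorem \ref{t.deviation} and Borel--Cantelli. For $2^{k-1}<N\le2^k$ we have $T_N\le T_{2^k}$ and $m_N\ge m_{2^k}/4$, so $\pi_{N,d_N}(\e)\le\pi_{2^k,d_{2^k}}(\e/4)$. Sufficiency in (2) now follows from Lemma \ref{l.nested}.

Suppose the sum in (1) diverges for some $\e$. For each large $N$ take the patch given by \eqref{e.patch} with $d=d_N$. For one of the two values of $\eta$, the firing probabilities have infinite sum. Keep only the patches with that value. Construct the $X_N$ independently, inserting the patch if it was kept, and using i.i.d.\ entries otherwise. By the second Borel--Cantelli lemma, infinitely many patches fire a.s. Hence $\limsup D_N\ge\eta/4$ a.s.

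Suppose next that the sum in (2) diverges. Since
\[ \pi_{2^{k+1},d_{2^k}}(\e/4)\ge\pi_{2^k,d_{2^k}}(\e), \]
we obtain in the same way independent $(2^{k+1},d_{2^k},\eta)$-patches, for $k$ in some set, with a common $\eta$ and with firing probabilities of infinite sum. Insert them all into one infinite symmetric array, the $k$th in rows and columns from $(2^k,2^{k+1}]$. Fill the other positions with independent variables of law $\nu$. The $k$th patch meets $X_N$ only if $N>2^k$, so $X_N$ has block size $d_N$. Replacing each $\Xi$ by its $Z$ gives a Wigner ensemble $W_N$, and for $N=2^{k+1}$,
\[ \tfrac1N\E\|X_N-W_N\|^2\le\frac2{N^2}\sum_{l\le k}\frac{\eta\,4^{l+1}}{16}\le\frac\eta6. \]
Again infinitely many patches fire a.s., and Lemma \ref{l.fire} gives $\limsup D_N\ge\eta/4$.

Finally, let $d_N=o(N^2/\log N)$. In either construction, first discard the sizes $N$ at which the maximizing $j$ exceeds $2\log_2N$. Each contributes at most $N^{-2}$, so the sum still diverges. Along the remaining sizes $s\to\infty$, so we may use only patches from Proposition \ref{p.lower}(a). For these, $\P(\Xi_{xy}\ne Z_{xy})\to0$ uniformly. Both variables have the fixed law $\nu$, so $\E(\Xi_{xy}-Z_{xy})^2\to0$ uniformly as well. It follows that $\frac1N\E\|X_N-W_N\|^2\to0$, and \eqref{e.levy} gives $L(\mu_N,\sigma)\to_\P0$. If $\nu$ is symmetric, the entries are uncorrelated by Proposition \ref{p.lower}(a).
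\end{proof}

\subsection{The Proof of Theorem \ref{t.main}}

Part (1) follows from Borel--Cantelli and the next lemma.

\begin{lemma}\label{l.UI}
Consider an ensemble with block size $d_N$ and uniformly integrable squared entries. For all $\e\in(0,1]$ and $A>0$, we have $\P(D_N>\e)=O(e^{-AN/d_N})$.
\end{lemma}

\begin{proof}
Rescaling the matrices changes $D_N$ by a bounded factor, so assume that the entries have second moment at most $1$. Let $\tau(s)=1$ for $s\le1$. For $s>1$, let $\tau(s)$ be the supremum of $\E[\xi^2;\xi^2\ge s]$ over all entries $\xi$. Then $\tau(s)\to0$ as $s\to\infty$. Proposition \ref{p.upper} applies with $T=\tau\1_{(0,N]}$, and with constants $\e',C$ independent of $N$.

Put $u=\e'm_N$, and choose $s_1$ with $\tau(s_1)\le e^{-A/\e'}$. The $j$th term in $\pi(T,u)$ vanishes unless $j\ge u/N=\e'N/d_N$. If $u/j\ge s_1$, this term is therefore at most $e^{-AN/d_N}$. If $u/j<s_1$, it is at most $2^{-\e'N^2/(s_1d_N)}$, which is below $e^{-AN/d_N}$ for large $N$.
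\end{proof}

For the counterexamples we use the following laws. Given integers $2\le N_1<N_2<\cdots$, let $\nu$ be symmetric with $\P(\xi^2=N_i)=2^{-i-1}/N_i$ for $i\ge1$. Place the remaining mass at $\pm b$, where $b\le1$ is chosen to make the variance $1$. Then
\begin{equation}\label{e.atoms}
T_N(s)\ge2^{-i-1}\qquad\text{whenever } s\le N_i\le N.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t.main}(2)]
Replacing $d_N$ by $d_N\wedge N$, we may assume $d_N\le N$; the sequence $d_N(\log N)/N$ remains unbounded. Choose increasing $N_i\ge8^i$ with $d_{N_i}\ge i^2N_i/\log N_i$, and take $\nu$ as above. For $N_i\le N\le2N_i$, let
\[ j=\lceil m_N/N_i\rceil\le1+4i^{-2}\log N_i. \]
Then $m_N/j\le N_i$. By \eqref{e.atoms}, for large $i$,
\[ \sum_{N=N_i}^{2N_i}\pi_{N,d_N}(1)\ge N_i\,2^{-(i+2)(1+4i^{-2}\log N_i)}\ge2^{-i-2}N_i^{1/2}. \]
This tends to infinity, and Theorem \ref{t.criterion} provides the ensemble.
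\end{proof}

\subsection{The Proofs of Theorems \ref{t.table} and \ref{t.moments}}

\begin{proof}[Proof of Theorem \ref{t.table}]
The two cases with threshold $O(N/\log N)$ follow from Theorem \ref{t.main}. We will use twice the following fact: if $(a_k)$ is eventually monotone and $\sum_ke^{-Aa_k}<\infty$, then $ke^{-Aa_k}\to0$, and so $a_k\ge A^{-1}\log k$ for large $k$.

\smallskip
{\em Nested, with a common law.} Suppose $d_N\le CN$ with $C\ge1$, and put $\theta_j=\e/(Cj)$. Then $\pi_{N,d_N}(\e)\le\sum_j2^{-j}T_N(\theta_jN)$. For $v\ge0$ and $0<\theta\le1$,
\[ \sum_{k\ge0}(v\wedge2^k)\1_{\{v\ge\theta2^k\}}\le v\big(3+\log_2(1/\theta)\big). \]
Taking $v=\xi^2$ and averaging, we bound the sum in Theorem \ref{t.criterion}(2) by $\sum_j2^{-j}(3+\log_2(1/\theta_j))$, which is finite.

Suppose instead that $d_N/N$ is unbounded. Put $K_i=2^{4^i}$, choose increasing $N_i\ge2$ with $d_{N_i}\ge K_i^2N_i$, and take $\nu$ as in \eqref{e.atoms}. For $N_i\le N\le K_iN_i$ we have $m_N\le N_i$, so the term $j=1$ gives $\pi_{N,d_N}(1)\ge2^{-i-2}$. This range contains at least $4^i$ powers of two. Hence the sum in Theorem \ref{t.criterion}(2) diverges.

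\smallskip
{\em Nested, with uniformly integrable squares.} If $d_N=O(N/\log\log N)$, Lemma \ref{l.UI} gives $\P(D_N>\e)=O((\log N)^{-2})$, and Lemma \ref{l.nested} applies.

Otherwise, we may again assume $d_N\le N$. Put $a_k=2^k/d_{2^k}\ge1$. By the fact above and the monotonicity of $d_N$, we have $\sum_ke^{-Aa_k}=\infty$ for every $A>0$. So there are $t_k\in(0,1/2]$, tending to $0$ slowly enough that $\sum_k(t_k/2)^{3a_k}=\infty$. For $N=2^{k+1}$, let $\nu_k$ be the symmetric standard law with $\P(\xi^2=N)=t_k/N$ and the remaining mass at two points of $[-1,1]$. Since $t_k\to0$, these laws have uniformly integrable squares.

Apply Proposition \ref{p.lower}(a) to $\nu_k$, with $\e=1$, $d=d_{2^k}$ and $j=\lceil2a_k\rceil\le3a_k$. Here $s\in[2N/3,N]$, so $T_N(s)\ge t_k$. The constants do not depend on $\nu_k$, so for large $k$ the patch fires with probability at least $c(t_k/2)^{3a_k}$. Insert these patches into one array as in the proof of Theorem \ref{t.criterion}, filling the other positions with independent uniform signs. The comparison matrices $W_N$ still form a Wigner ensemble, and that proof gives $\limsup D_N>0$ a.s.

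\smallskip
{\em Bounded entries.} Lemma \ref{l.bounded} below gives $\P(D_N>\e)\le Ce^{-cm_N}$. Sufficiency follows from Borel--Cantelli and Lemma \ref{l.nested}.

For necessity, let $\nu$ be uniform on $\{-1,1\}$. By \eqref{e.floor}, $\pi_{N,d_N}(\e)\ge\frac14e^{-6\e m_N}$. Suppose $m_{N_i}\le A\log N_i$ along a sequence $N_i\to\infty$. Then $m_N\le4A\log N_i$ on $[N_i,2N_i]$, and the sum in Theorem \ref{t.criterion}(1) diverges for $\e<1/(24A)$. In the nested case, convergence of all the sums in Theorem \ref{t.criterion}(2) forces $m_{2^k}/\log k\to\infty$, by the fact above. Since $m_N\ge m_{2^k}/4$ on $(2^{k-1},2^k]$, this gives $d_N=o(N^2/\log\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.moments}]
Put $\beta=2-\alpha\in(0,1]$, so that $m_N=N^\beta$, and fix $\e\in(0,1]$. The term $j=1$ in $\pi_{N,d_N}(\e)$ is $\frac12\E[\xi^2\wedge N;\xi^2\ge\e N^\beta]$. As $v\to\infty$,
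\[ \sum_{N\le(v/\e)^{1/\beta}}v\wedge N\asymp v^{1+1/\beta},\qquad \sum_{k\ge0\colon 2^k\le(v/\e)^{1/\beta}}v\wedge2^k\asymp v\log v\quad(\text{if }\beta<1). \]
Thus, in each of the two cases, the terms $j=1$ are summable exactly when the stated moment is finite.

Assume that it is finite. The terms with $j>2\log_2N$ are at most $N^{-2}$. Those with $2\le j\le2\log_2N$ are at most $T_N(s_N)^2$, where $s_N=\e N^\beta/(2\log_2N)$. In case (1), Markov's inequality gives $T_N(s_N)=O(s_N^{-1/\beta})=O(N^{-3/4})$, so the squares are summable. In case (2) it gives $T_N(s_N)=O(1/\log N)$, so the squares are summable over powers of two. Theorem \ref{t.criterion} completes the proof.
\end{proof}

\section{Deviation Estimates for a Single Matrix}\label{s.deviation}

\subsection{The Proof of Proposition \ref{p.upper}}

We use the following form of Talagrand's inequality \cite{Ta}; see \cite[Corollary 4]{Me}, or \cite[Theorem 4.3 and Remark 4.2]{Po}.

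\begin{theorem}\label{t.Talagrand}
\textnormal{(Talagrand).} Let $\mx Y_1,\ldots,\mx Y_r$ be independent random vectors of Euclidean norm at most $\rho$. Let $F$ be a convex function of $(\mx Y_1,\ldots,\mx Y_r)$ that is $1$-Lipschitz for the Euclidean norm. Then $\P(|F-\E F|>t)\le Ce^{-ct^2/\rho^2}$ for all $t>0$, with absolute constants $C,c>0$.
\end{theorem}

The bounded case is the argument of \cite{GZ,GL,Po}. We include it in the form needed here.

\begin{lemma}\label{l.bounded}
If $X_N$ has block size $d$ and its squared entries are at most $K$, then $\P(D_N>\e)\le Ce^{-cm}$, where $C,c>0$ depend only on $\e$ and $K$.
\end{lemma}

\begin{proof}
Let $f$ be convex and $1$-Lipschitz. Then $\int f\,d\mu_N$ is a convex, $(\sqrt2/N)$-Lipschitz function of the entries \cite[Lemma 1.2]{GZ}. By Theorem \ref{t.Talagrand} with $\rho^2=Kd$, it deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2m/(2K)}$.

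Now set
\[ G(a)=\frac1\e\int\big((a+\e-t)_+-(a-t)_+\big)\,d\mu_N(t). \]
This is a continuous distribution function, and $\mu_N((-\infty,a])\le G(a)\le\mu_N((-\infty,a+\e])$. Hence $D_N\le\max(\e,\sup|G-\E G|)$. Let $M=\lceil2/\e\rceil$, and choose $a_i$ with $\E G(a_i)=i/M$ for $0<i<M$. By monotonicity,
\[ \sup|G-\E G|\le\e/2+\max_i|G(a_i)-\E G(a_i)|. \]
So if $D_N>\e$, one of at most $2M$ fixed convex $1$-Lipschitz statistics deviates from its mean by more than $\e^2/4$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.upper}]
Put $\kappa=(\e/10)^3$, so that $T(K)\le\kappa^2/100$. Let $\widehat X_N$ be obtained by replacing each entry with $\xi_{xy}^2\ge K$ by $0$. Write $\widehat\mu_N$ for its ESD, and $\widehat D_N=L(\widehat\mu_N,\E\widehat\mu_N)$. Define
\[ S=\frac1{N^2}\sum_{x,y=1}^NV_{xy}\1_{\{V_{xy}\ge K\}}. \]
At most $SN$ positions have $\xi_{xy}^2\ge N$, so they contribute a matrix of rank at most $SN$ to $X_N-\widehat X_N$. The rest of $X_N-\widehat X_N$ has squared norm at most $SN$. By \eqref{e.levy}, $L(\mu_N,\widehat\mu_N)\le S+S^{1/3}$, which is at most $\e/5$ when $S\le2\kappa$.

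Markov's inequality gives $\P(S>2\kappa)\le T(K)/(2\kappa)\le\e/5$. Averaging the inequalities that define the L\'evy distance, we get $L(\E\mu_N,\E\widehat\mu_N)\le2\e/5$. Therefore
\begin{equation}\label{e.split}
\P(D_N>\e)\le\P(\widehat D_N>2\e/5)+\P(S>2\kappa).
\end{equation}
By Lemma \ref{l.bounded}, the first term is at most $Ce^{-cm}$. Set
\[ \e'=\min(c/6,\kappa/32),\qquad u=\e'm,\qquad e^{-\lambda}=\pi(T,u),\qquad t=\frac\lambda{8u}. \]
By \eqref{e.floor}, $0<\lambda<\infty$ and $e^{-cm}\le4e^{-\lambda}$. It remains to bound the second term of \eqref{e.split}.

We have $S\le S_1+S_2$, where
\[ S_1=\frac1{N^2}\sum_{x,y}V_{xy}\1_{\{V_{xy}\ge u\}},\qquad S_2=\frac2{N^2}\sum_{x\le y}U_{xy},\qquad U_{xy}=V_{xy}\1_{\{K\le V_{xy}<u\}}. \]
By Markov's inequality, $\P(S_1>\kappa)\le T(u)/\kappa\le2e^{-\lambda}/\kappa$.

For $0<s\le u$, take $j=\lceil u/s\rceil\le2u/s$. The definition of $\pi(T,u)$ gives
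\[ T(s)\le T(u/j)\le2e^{-\lambda/j}\le2e^{-4ts}. \]
Hence, for $V=V_{xy}$ and $U=U_{xy}$,
\[ \E[Ve^{2tV};V<u]\le1+\int_0^u2te^{2ts}T(s)\,ds\le3. \]
By Cauchy--Schwarz, $\E[Ue^{tU}]\le\sqrt{3T(K)}\le\kappa/4$. Thus $\E e^{tU}\le1+t\E[Ue^{tU}]\le e^{t\kappa/4}$. A block $P$ has at most $d$ elements, so H\"older's inequality yields
\[ \E\prod_{(x,y)\in P}e^{tU_{xy}/d}\le\prod_{(x,y)\in P}\big(\E e^{tU_{xy}}\big)^{1/d}\le e^{t\kappa|P|/(4d)}. \]
The blocks are independent and contain at most $N^2$ entries in all. Consequently
\[ \P(S_2>\kappa)\le e^{-t\kappa m/2}\,e^{t\kappa m/4}=e^{-\lambda\kappa/(32\e')}\le e^{-\lambda}. \]
Substituting these bounds in \eqref{e.split} proves the proposition.
\end{proof}

\subsection{The Proof of Proposition \ref{p.lower}}

We need two lemmas. The first produces many large singular values from truncated variances alone. It allows entries of very different sizes, which lets us use the whole tail of $\nu$ at once.

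\begin{lemma}\label{l.singular}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $Y$ be an $n\times n$ matrix with independent entries, each equal to $0$ with probability at least $1/2$. Suppose that all row and column sums of the numbers $w_{xy}=\E(Y_{xy}^2\wedge1)$ lie in $[1/4,1/2]$. Then
\[ \P\big(\cN(Y,c_0)\ge c_0n\big)\ge c_0. \]
\end{lemma}

\begin{proof}
Let $\mx v_1,\ldots,\mx v_n$ be the rows of $Y$, written as column vectors, and let $\phi(z)=z/(1+z)$. By the Sherman--Morrison formula,
\[ \Phi:=\operatorname{Tr}\phi(Y^\top Y)=\sum_x\phi(\mx v_x^\top A_x\mx v_x),\qquad A_x=\Big(I+\sum_{x'\ne x}\mx v_{x'}\mx v_{x'}^\top\Big)^{-1}. \]
Fix $x$, and write $\mx v=\mx v_x$ and $A=A_x$. These are independent. Let $\mx v'$ be a copy of $\mx v$ independent of $Y$, and put
\[ \mx z=\mx v-\mx v',\qquad Q=\mx z^\top A\mx z,\qquad Q_0=\sum_yA_{yy}z_y^2. \]

We first bound $Q_0$ from below. Let $b_y=\sum_{x'\ne x}Y_{x'y}^2$. Then $A_{yy}\ge1/(A^{-1})_{yy}=1/(1+b_y)$, and $\P(b_y\ge1)\le\sum_{x'}w_{x'y}\le1/2$. Hence $Q_0\ge H/2$, where
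\[ H=\sum_y(v_y^2\wedge1)\1_{\{v'_y=0\}}\1_{\{b_y<1\}}. \]
The summands of $H$ are independent and take values in $[0,1]$. The $y$th has mean between $w_{xy}/4$ and $w_{xy}$. So $1/16\le\E H\le1/2$, and $\E H^2\le(\E H)^2+\E H\le\frac32\E H$. The Paley--Zygmund inequality gives $\P(H\ge1/32)\ge1/96$, and thus $\P(Q_0\ge1/64)\ge1/96$.

Given $A$ and the moduli $|z_y|$, the signs of the nonzero $z_y$ are independent and uniform. So $Q$ has conditional mean $Q_0$. Since $A$ is positive definite, its conditional second moment is
\[ Q_0^2+2\sum_{y\ne y'}A_{yy'}^2z_y^2z_{y'}^2\le3Q_0^2. \]
By Paley--Zygmund again, $Q\ge Q_0/2$ with conditional probability at least $1/12$. Therefore $\P(Q\ge1/128)\ge1/1152$. As $Q\le2\mx v^\top A\mx v+2(\mx v')^\top A\mx v'$, and the two terms have the same law, we get $\P(\mx v^\top A\mx v\ge1/512)\ge1/2304$.

It follows that $\E\Phi\ge4c_0n$ for an absolute constant $c_0\in(0,1)$. Since $\Phi\le n$, we have $\P(\Phi\ge2c_0n)\ge2c_0$. Finally $\Phi\le c_0^2n+\cN(Y,c_0)$, which proves the lemma.
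\end{proof}

The second lemma supplies the partition. Call a subset of $\{1,\ldots,n\}^2$ {\em $r$-regular} if it has exactly $r$ elements in every row and every column.

\begin{lemma}\label{l.partition}
Let $n,r,d'$ be powers of two (possibly $1$) with $r\le n$ and $d'\le nr$. Put $\ell=n/r$ and $J=nr/d'$. There is a partition of $\{1,\ldots,n\}^2$ into $\ell J$ blocks of size $d'$ such that at least $(\ell/e)^J$ different unions of $J$ blocks are $r$-regular.
\end{lemma}

\begin{proof}
Write $d'=gb$ with $g=d'\wedge r^2$. Then $g$ divides $r^2$ and $b$ divides $\ell$. Cut the square into $r^2$ cells of size $\ell\times\ell$, and sort the cells into $r^2/g$ groups of $g$. Cut each cell into $b\times b$ tiles, and each tile into its $b$ cyclic diagonals. A block consists of one such diagonal, taken at the same position in all the cells of one group.

In a cell, choose $\ell/b$ tiles, one in each row and each column of tiles, and choose a diagonal in each of them. This gives $(\ell/b)!\,b^{\ell/b}\ge(\ell/e)^{\ell/b}$ different permutation patterns. Make one such choice for each group. The result is a union of $(\ell/b)(r^2/g)=J$ blocks. It meets every cell in a permutation pattern, so it is $r$-regular. There are at least $(\ell/e)^J$ such unions.
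\end{proof}

Both parts of Proposition \ref{p.lower} use the same {\em switching construction}. Its data are a partition of $\{1,\ldots,n\}^2$, a number $q\in(0,1)$, and for each position a decomposition
\[ \nu=q\nu^1_{xy}+(1-q)\nu^0_{xy} \]
into probability measures. Take variables $\zeta^0_{xy},\zeta^1_{xy}$ with laws $\nu^0_{xy},\nu^1_{xy}$. Take Bernoulli$(q)$ variables $\omega_P$ for the blocks and $\omega'_{xy}$ for the positions. Let all these variables be independent. For $(x,y)\in P$, set
\[ \Xi_{xy}=\zeta_{xy}^{\omega_P},\qquad Z_{xy}=\zeta_{xy}^{\omega'_{xy}}. \]
Then $Z$ has i.i.d.\ entries of law $\nu$, the matrix $\Xi$ has independent blocks and entries of law $\nu$, and
\begin{equation}\label{e.couple}
\P(\Xi_{xy}\ne Z_{xy})\le2q.
\end{equation}
We call $P$ {\em active} if $\omega_P=1$. Given the switches $(\omega_P)$, the entries of $\Xi$ are independent.

\begin{proof}[Proof of Proposition \ref{p.lower}(a)]
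Let $R=5/c_0$. For $\delta>0$, put $\theta=\delta/(6R^2)$ and $a=2\delta R^2/\e$. Since $\delta\log\delta\to0$ as $\delta\downarrow0$, we can fix $\delta\le c_0^2/256$, depending only on $\e$, so that
\begin{equation}\label{e.delta}
a\le1\qquad\text{and}\qquad\theta^a\ge1/2.
\end{equation}
Set $s_0=2R^2/\delta$ and $\eta=c_0\delta/4$. The hypothesis $T_N(s)>0$ implies $s\le N$. Choose powers of two $n$ and $r$ with
\[ \frac{\delta N}2<n\le\delta N,\qquad\frac{R^2N}{2s}<r\le\frac{R^2N}s. \]
Since $s_0\le s\le N$, we have $1\le r\le n$. Let $d'$ be the largest power of two not exceeding $d\wedge nr$, and use the partition of Lemma \ref{l.partition}. If $d\ge nr$, then $J=1$. Otherwise $J\le2nr/d\le2\delta R^2m/s=aj$. Thus
\begin{equation}\label{e.J}
J\le\max(1,aj)\le j.
\end{equation}

Define
\[ T'=\E[\xi^2\wedge R^2N;\ \xi^2\ge s],\qquad p=\P(\xi^2\ge s),\qquad q=2T'/s. \]
Then $T_N(s)\le T'\le1$ and $0<p\le T'/s=q/2$. At every position use the laws
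\[ \nu^0=\nu(\,\cdot\mid\xi^2<s),\qquad\nu^1=\frac pq\,\nu(\,\cdot\mid\xi^2\ge s)+\Big(1-\frac pq\Big)\nu^0. \]
We have $\E\|\Xi-Z\|^2\le4n^2\le4\delta^2N^2\le\eta N^2/16$, so the switching construction gives an $(N,d,\eta)$-patch. By \eqref{e.couple}, $\P(\Xi_{xy}\ne Z_{xy})\le4/s$. If $\nu$ is symmetric, then so are $\nu^0$ and $\nu^1$. In that case the entries of $\Xi$ are independent and centered given the switches, and hence uncorrelated.

Let $\Omega$ be the event that the union of the active blocks is $r$-regular. Since $q\ell=2T'n/(rs)$,
\[ \delta T'/R^2\le q\ell\le4\delta/R^2\le1/2. \]
In particular $(1-q)^\ell\ge1/2$. By Lemma \ref{l.partition}, \eqref{e.J} and \eqref{e.delta},
\begin{equation}\label{e.Omega}
\P(\Omega)\ge\Big(\frac{q\ell}e\Big)^J(1-q)^{\ell J}\ge\big(\theta T_N(s)\big)^J\ge\theta^{1+aj}\,T_N(s)^j\ge\theta\Big(\frac{T_N(s)}2\Big)^j.
\end{equation}

Condition on a configuration of switches in $\Omega$. Let $B_{xy}=\Xi_{xy}\1_{\{\Xi_{xy}^2\ge s\}}$ and $Y=B/(R\sqrt N)$. Outside the active blocks, $Y_{xy}=0$. Inside them, $Y_{xy}\ne0$ with probability $p/q\le1/2$, and
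\[ \E(Y_{xy}^2\wedge1)=\frac{T'}{qR^2N}=\frac s{2R^2N}. \]
All row and column sums of these numbers equal $rs/(2R^2N)\in[1/4,1/2]$. By Lemma \ref{l.singular}, $\cN(B,5\sqrt N)\ge c_0n$ with conditional probability at least $c_0$.

The second moment of $\nu^0$ is at most $1$, so each entry of $\Xi-B$ has conditional second moment at most $1$. By \eqref{e.fan}, the conditional mean of $\cN(\Xi-B,\sqrt N)$ is at most $n^2/N\le\delta n$. This count therefore exceeds $c_0n/2$ with conditional probability at most $2\delta/c_0\le c_0/2$. Hence, with conditional probability at least $c_0/2$,
\[ \cN(\Xi,4\sqrt N)\ge\cN(B,5\sqrt N)-\cN(\Xi-B,\sqrt N)\ge c_0n/2\ge\eta N. \]
Together with \eqref{e.Omega}, this proves (a) with $c=c_0\theta/2$.
\end{proof}

In part (b) the law may have no large values, so we use a rigid pattern of ordinary ones.

\begin{proof}[Proof of Proposition \ref{p.lower}(b)]
Choose two points $a_0\pm\rho$ in the support of $\nu$, with $\rho>0$. Let $I_\pm$ be the closed intervals of radius $\rho/10$ around them. Fix $q$ with $0<q<\min\nu(I_\pm)$, so small that any two variables $\zeta,\zeta'$ of law $\nu$ with $\P(\zeta\ne\zeta')\le2q$ satisfy $\E(\zeta-\zeta')^2\le2^{-14}\rho^2$. Then fix $0<\delta\le\min(1/4,64/\rho^2)$ with $2\delta^2\log(1/q)\le\e$, and put $\eta=2^{-10}\rho^2\delta^2$.

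Choose powers of two $n$ and $h$ with
\[ \frac{\delta N}2<n\le\delta N,\qquad\frac{64N}{n\rho^2}\le h<\frac{128N}{n\rho^2}. \]
Then $h\ge1$, and $h$ stays bounded as $N\to\infty$. Take $N$ so large that $n/h\ge4$. Let $H$ be the Kronecker product of a Hadamard matrix of order $n/h$ with the $h\times h$ matrix of ones. Its entries are $\pm1$, and it has $n/h$ singular values equal to $\sqrt{nh}$.

Partition the square in any way into at most $1+2\delta^2m$ blocks of size at most $d$. Let $\nu^1_{xy}$ be $\nu$ conditioned on $I_+$ or on $I_-$, according to the sign of $H_{xy}$. Since $q\nu^1_{xy}\le\nu$, this determines a probability measure $\nu^0_{xy}$. By \eqref{e.couple}, the switching construction satisfies $\E\|\Xi-Z\|^2\le2^{-14}\rho^2n^2\le\eta N^2/16$, so it is an $(N,d,\eta)$-patch.

All blocks are active with probability at least $q^{1+2\delta^2m}\ge qe^{-\e m}$. On this event
\[ \Xi=a_0\1\1^\top+\rho H+E,\qquad|E_{xy}|\le\rho/10, \]
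where $\1$ is the vector of ones. Put $\tau=\rho\sqrt{nh}\ge8\sqrt N$. By \eqref{e.fan},
\[ \frac nh=\cN(\rho H,3\tau/4)\le\cN(\Xi,\tau/2)+\cN(E,\tau/4)+1\le\cN(\Xi,4\sqrt N)+\frac{4n}{25h}+1. \]
Thus $\cN(\Xi,4\sqrt N)\ge n/(2h)\ge\rho^2n^2/(256N)\ge\eta N$, and the patch fires. This proves (b) with $c=q$.
\end{proof}

\end{document}
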